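\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,xspace,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{{\cal O}}
\newcommand{\algname}[1]{{\sf #1}\xspace}
\newcommand{\Sum}{\texttt{Sum}}
\newcommand{\Mean}{\texttt{Mean}}
\newcommand{\Slide}{\texttt{Slide}}
\newcommand{\Reduce}{\texttt{Reduce}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Unbiased Byzantine-Robust Variance Reduction: Acceleration and Full Linear Speedup with Anonymous Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unbiased Byzantine-Robust Variance Reduction}
\institute{}
\maketitle

\begin{abstract}
Byzantine-robust variance-reduced methods converge linearly on strongly convex sums of $m$ functions. However, their aggregators are biased, and each worker has to pass over the whole dataset, so their guarantees with $n$ workers are no better than those of one reliable machine. We construct an interactive aggregator that is exactly unbiased under every attack and build an accelerated loopless method on it. For any fixed Byzantine fraction below $1/2$ and condition number $\kappa$, the method needs
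$\cO\big(\big(\frac{m+\sqrt{m\kappa}}{n}+\sqrt{\kappa}+\log m\big)\log\frac1\varepsilon\big)$
gradient evaluations per worker. For $m\ge n\log n$, this is the complexity of mini-batch \algname{Katyusha} on $n$ reliable workers, up to a constant factor. Messages are anonymous, no worker is ever banned, and the Byzantine set may change in every round. We also prove lower bounds for this model, one of which shows that reliable exact decoding of gradients cannot have constant overhead.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x)=\frac1m\sum_{j=1}^m f_j(x)\Big\},
\end{equation}
where the $f_j$ are convex and $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. A server solves it with the help of $n$ workers, each of which can evaluate any $\nabla f_j$. One such evaluation is an \emph{oracle call}. If all workers are reliable, mini-batch \algname{Katyusha} \cite{katyusha} reaches relative accuracy $\varepsilon$ with
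\begin{equation}\label{eq:benchmark}
\cO\left(\left(\frac{m+\sqrt{m\kappa}}{n}+\sqrt\kappa\right)\log\frac1\varepsilon\right)\quad\text{oracle calls per worker.}
\end{equation}

Suppose now that a fraction $\delta<1/2$ of the workers is Byzantine and may send arbitrary messages. Fedin and Gorbunov \cite{fg} proposed \algname{BR-LSVRG}, which passes loopless \algname{SVRG} estimators through a robust aggregator with a constant $c$. Their Theorem~2 gives $\cO((\kappa+m/b)\log\frac1\varepsilon)$ iterations for a batchsize $b\gtrsim\max\{1,c\delta\kappa,\sqrt{c\delta m}\}$. Multiplying by $b$ gives
\begin{equation}\label{eq:source}
\cO\left(\big(m+\kappa+c\delta\kappa^2+\kappa\sqrt{c\delta m}\big)\log\tfrac1\varepsilon\right)\quad\text{oracle calls per worker.}
\end{equation}
The large batch compensates for the bias of the aggregator. The bound is not accelerated, and it does not decrease with $n$. Other methods gain from parallelism by finding and removing the attackers. This requires persistent identities, which open collaborations may lack.

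\medskip\noindent\textbf{Contributions.} Under the same assumptions on the functions, we replace \eqref{eq:source} by the attack-free bound \eqref{eq:benchmark}, up to a factor that depends only on $\delta$, whenever $m\ge n\log n$ or $\kappa\ge\log^2 m$ (Theorem~\ref{thm:main}). In the remaining case, an additive $\log m$ appears inside the bracket. The method uses no worker identities. It has two main ingredients. The first is an exactly unbiased robust aggregator that handles $N$ gradients in $\cO(N/n+\log 2N)$ rounds and needs no bound on their size (Theorem~\ref{thm:sum}). The second is an accelerated method with an inexact gradient table, in which the $\log 2N$ term is amortized to a constant per step. Theorem~\ref{thm:lower} gives lower bounds in the same model.

\subsection{Technical Preliminaries}

\paragraph{Notation.} Norms are Euclidean, $[t]=\{1,\dots,t\}$, $x^*$ is the solution of \eqref{eq:problem}, and $f^*=f(x^*)$. The expectation conditional on everything before iteration $k$ is $\EE_k$. The symbol $\cO$ hides absolute constants in all formal statements. We put
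\[
\nu=1-2\delta,\qquad C_\delta=\nu^{-3}\ln(2/\nu).
\]

\paragraph{Byzantine workers.} The server has no oracle. A \emph{query} asks for $\nabla f_j(x)$ or for $\nabla f_j(x)-\nabla f_j(x')$, with specified $j,x,x'$. All rounds of our method have the same form.
\begin{enumerate}
\item The server broadcasts a list of $N$ queries.
\item The adversary, who knows the problem and the entire history, chooses at most $\delta n$ workers to be Byzantine in this round.
\item Every other worker, called \emph{regular}, draws $i\in[N]$ uniformly and independently, and sends $i$ together with the answer to query $i$.
\item After seeing these messages, each Byzantine worker sends at most one arbitrary message. The server receives the multiset of all messages.
\end{enumerate}
Thus a round costs a worker at most two oracle calls and one uploaded vector. The fixed omniscient Byzantine set of \cite{fg} is a special case of this adversary. As usual, the adversary cannot foresee random choices that have not yet been made. If $N=1$, the majority answer is correct, so \emph{one query can be answered exactly in one round}.

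\paragraph{Robust aggregation.} A \emph{task} is a query together with an affine map into a Euclidean space. The map is stored by the server. The \emph{value} of the task is the image of the correct answer, and we denote tasks by their values. Shifting a task by a known vector or rescaling it gives another task with the same query.

\begin{definition}[Unbiased robust aggregator]\label{def:sum}
A protocol is an unbiased robust aggregator if, given tasks $v_1,\dots,v_N$ in a common space, it returns a vector $\widehat v$ such that, for every adversary and conditionally on the history before the call,
\begin{equation}\label{eq:sum}
\EE\,\widehat v=\sum_{i=1}^N v_i,\qquad \EE\Big\|\widehat v-\sum_{i=1}^N v_i\Big\|^2\le\frac16\sum_{i=1}^N\|v_i\|^2 .
\end{equation}
\end{definition}
In Appendix~\ref{app:sum} we construct such a protocol, $\Sum$, which always stops within
\begin{equation}\label{eq:cost}
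\cO\big(C_\delta(N/n+\log 2N)\big)\quad\text{rounds.}
\end{equation}
For tasks $(v_j)_{j\in[m]}$, let $\Mean_b(v_j)=\Sum(v_{j_1}/b,\dots,v_{j_b}/b)$, where the server draws $j_1,\dots,j_b$ from $[m]$ uniformly and independently. Write $\overline v=\frac1m\sum_j v_j$. Then \eqref{eq:sum} and the law of total variance give
\begin{equation}\label{eq:mean}
\EE\,\Mean_b(v_j)=\overline v,\qquad \EE\|\Mean_b(v_j)-\overline v\|^2\le\frac{2}{bm}\sum_{j=1}^m\|v_j\|^2 .
\end{equation}

\paragraph{Assumptions.} We use only the assumption of \cite[Theorem~2]{fg}.
\begin{assumption}\label{as:main}
Each $f_j$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}
Define
\[
D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\quad
\rho^2(x,y)=\frac1m\sum_{j=1}^m\|\nabla f_j(x)-\nabla f_j(y)\|^2 .
\]
The function $\rho\ge0$ is symmetric and satisfies the triangle inequality. Averaging the standard inequalities for smooth convex functions \cite[Theorem~2.1.5]{nesterov} over $j$ gives
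\begin{equation}\label{eq:rho}
\rho^2(x,y)\le 2L\,D(x,y),\qquad \rho(x,y)\le L\|x-y\|.
\end{equation}

\subsection{Related Work}

Variance reduction was combined with robust aggregation in \algname{Byrd-SAGA} \cite{byrd}, \algname{Byz-VR-MARINA} \cite{marina} and its successors \cite{rammal}, and \algname{BR-LSVRG} \cite{fg}. In all of them, each worker evaluates all of its components. The same holds for the accelerated method of Gaucher, Dieuleveut and Hendrikx \cite{gaucher}, which uses exact local gradients. Shi et al.\ \cite{shi} treat acceleration with a bounded-variance stochastic oracle, where the rate is sublinear. For stochastic oracles, Karimireddy, He and Jaggi \cite{karimireddy} show that permutation-invariant methods cannot reach arbitrary accuracy. Their result does not apply here, because our gradients carry labels and can be requested again. Dorfman, Yehya and Levy \cite{dorfman} reduce the aggregation bias by multilevel Monte Carlo and allow a limited number of changes of the Byzantine set.

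A second line of work uses redundancy. \algname{DRACO} \cite{draco} recovers exact gradients against $B$ attackers by computing each of them $2B+1$ times. \algname{DETOX} \cite{detox} uses small random voting groups followed by a robust aggregator. The work closest to our aggregator is that of Gupta and Vaidya \cite{gupta}, who recompute disputed gradients, make random checks, and suggest checking outliers more often. Their checks serve to identify and eliminate a fixed set of attackers, as do those of \cite{btard,hofmeister}. Ours serve to cancel the bias in expectation.

We borrow several ideas. Removing bias by randomly sampled corrections is a classical Monte Carlo device; see \cite{rhee}. Our outer loop follows loopless \algname{Katyusha} \cite{katyusha,kovalev}, with a gradient table as in \algname{SAGA} \cite{saga}. Reusing one expensive estimate for several cheap steps is gradient sliding \cite{lan,lanouyang}. Nested and binary-tree gradient estimators appear in \cite{zhou,asi}.

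\section{Main Results}

The method, Unbiased Byzantine-Robust \algname{Katyusha} (\algname{UBR-Katyusha}), is Algorithm~\ref{alg:main}. It departs from loopless \algname{Katyusha} in two ways. First, its iterations do not rely on exact full gradients. The server keeps a table $h=(h_1,\dots,h_m)$ with $h_j\approx\nabla f_j(w)$. Some entries may be corrupted, but this affects only the variance of the estimator $g^k$. Second, by \eqref{eq:cost}, aggregating $n$ gradients in every step would lose a factor $\log n$. We therefore compute one large-batch estimate for every $S\approx\log n$ steps. Algorithm~\ref{alg:slide} updates this estimate along a binary tree, using small batches.

The parameters are
\begin{gather*}
\bar n=\min\{n,m\},\quad S=\lceil\log_2 2\bar n\rceil,\quad Q=\frac{S(S+1)}2,\quad \gamma=\frac1{1024L},\quad \lambda=\frac1{\gamma Q},\\
b=\max\{\bar nS,Q^2\},\qquad p=\min\Big\{1,\frac bm\Big\},\qquad \theta=\frac{Q}{4b},\\
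\tau=\min\Big\{\frac12,\sqrt{\Big(1+\frac\theta p\Big)\frac\mu\lambda}\Big\},\quad \chi=\frac{2\theta+\tau}{2p},\quad
\alpha=\min\Big\{\frac\tau4,\frac p4,\frac{\tau}{2\chi},\frac{\mu}{8\lambda\tau}\Big\}.
\end{gather*}
Note that $\theta\le\frac1{4Q}\le\frac14$ and $1-\tau-\theta\ge\frac14$. We write $\iota_j:\R^d\to(\R^d)^m$ for the embedding into the $j$-th block.

\begin{algorithm}[t]
\caption{\algname{UBR-Katyusha}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} point $x^0$, any table $h^0$ (for example, $h^0=0$), number of iterations $K$
\STATE $y^0=z^0=w^0=x^0$
\FOR{$k=0,\dots,K-1$}
\STATE $\tilde z^k=(1-\alpha)z^k+\alpha y^k$ and $x^k=\tau\tilde z^k+\theta w^k+(1-\tau-\theta)y^k$
\STATE $g^k=\frac1m\sum_j h_j^k+\Mean_b\big(\nabla f_j(x^k)-h_j^k\big)$
\STATE $(y^{k+1},v^k)=\Slide(x^k,g^k)$ and $z^{k+1}=\tilde z^k+(v^k-x^k)/\tau$
\STATE With probability $p$: $w^{k+1}=y^k$ and $h^{k+1}=h^k+\Sum\big(\iota_j(\nabla f_j(y^k)-h_j^k),\ j\in[m]\big)$
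\STATE Otherwise: $w^{k+1}=w^k$ and $h^{k+1}=h^k$
\ENDFOR
\STATE \textbf{Output:} $\widehat x^K=(y^K+\chi w^K)/(1+\chi)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Slide(x,g)$}\label{alg:slide}
\begin{algorithmic}[1]
\STATE $x_0=y_0=z_0=x$ and $g_0=g$
\STATE Let $a_t=\gamma t$ and $A_t=\gamma t(t+1)/2$, and let $\ell_t$ be the largest power of two dividing $t$
\FOR{$t=1,\dots,S$}
\STATE $x_t=(A_{t-1}y_{t-1}+a_tz_{t-1})/A_t$
\STATE $g_t=g_{t-\ell_t}+\Mean_{\ell_t^8}\big(\nabla f_j(x_t)-\nabla f_j(x_{t-\ell_t})\big)$
\STATE $z_t=x-(1+\lambda A_t)^{-1}\sum_{i=1}^t a_ig_i$
\STATE $y_t=(A_{t-1}y_{t-1}+a_tz_t)/A_t$
\ENDFOR
\STATE \textbf{Return:} $(y_S,z_S)$
\end{algorithmic}
\end{algorithm}

By induction and \eqref{eq:sum}, all iterates have finite second moments. We first show that the noise of the small batches leaves no error term in the guarantee for the inner loop.

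\begin{lemma}\label{lem:slide}
Let Assumption~\ref{as:main} hold. Fix $x,g,u\in\R^d$ and put $F(y)=f(y)+\langle g-\nabla f(x),y\rangle$. For every adversary, the output of $\Slide(x,g)$ satisfies
\[
\EE\Big[F(y_S)+\frac\lambda2\|y_S-x\|^2+\lambda\|z_S-u\|^2\Big]\le F(u)+\lambda\|x-u\|^2-\frac1Q D(u,x).
\]
\end{lemma}
\begin{proof}
Let $\psi(y)=\frac\lambda2\|y-x\|^2$, $\Phi=F+\psi$, $\beta_t=1+\lambda A_t$, $d_t=z_t-z_{t-1}$, and $e_t=g_t-\nabla F(x_t)$. The functions $F$ and $f$ have the same Bregman divergence $D$, and $y_t-x_t=\frac2{t+1}d_t$.

\emph{Step 1: a pathwise inequality.} We have $\frac{LA_t}2\|y_t-x_t\|^2\le\gamma L\|d_t\|^2\le\frac14\|d_t\|^2$. Smoothness and the definition of $y_t$ therefore give
\begin{align*}
A_tF(y_t)&\le A_t\big(F(x_t)+\langle\nabla F(x_t),y_t-x_t\rangle\big)+\tfrac14\|d_t\|^2\\
&=A_{t-1}\big(F(y_{t-1})-D(y_{t-1},x_t)\big)+a_t\big(F(u)-D(u,x_t)\big)\\
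&\quad+a_t\langle g_t,z_t-u\rangle+a_t\langle e_t,u-z_t\rangle+\tfrac14\|d_t\|^2 .
\end{align*}
The point $z_t$ minimizes $z\mapsto a_t(\langle g_t,z\rangle+\psi(z))+\frac{\beta_{t-1}}2\|z-z_{t-1}\|^2$, which is $\beta_t$-strongly convex. Since $\beta_{t-1}\ge1$,
\[
a_t\big(\langle g_t,z_t-u\rangle+\psi(z_t)-\psi(u)\big)\le\frac{\beta_{t-1}}2\|z_{t-1}-u\|^2-\frac{\beta_t}2\|z_t-u\|^2-\frac12\|d_t\|^2 .
\]
Convexity gives $A_t\psi(y_t)\le A_{t-1}\psi(y_{t-1})+a_t\psi(z_t)$. We add these three inequalities and sum over $t$. Of the terms $-a_tD(u,x_t)$ we keep only the first, for which $x_1=x$. As $A_0=0$, $\beta_0=1$ and $\beta_S=2$, we obtain
\begin{equation}\label{eq:pathwise}
A_S\big(\Phi(y_S)-\Phi(u)\big)+\|z_S-u\|^2\le\tfrac12\|x-u\|^2-\gamma D(u,x)-\tfrac14P_1-P_2+{\cal N},
\end{equation}
where
\[
P_1=\sum_{t=1}^S\|d_t\|^2,\quad P_2=\sum_{t=1}^SA_{t-1}D(y_{t-1},x_t),\quad {\cal N}=\sum_{t=1}^Sa_t\langle e_t,u-z_t\rangle .
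\]
It suffices to prove that $\EE{\cal N}\le\EE[\frac14P_1+P_2]$. The lemma then follows on multiplying \eqref{eq:pathwise} by $1/A_S=\lambda$.

\emph{Step 2: decomposition of the noise.} Let $\zeta_s$ be the error of the call to $\Mean$ in step $s$. It has mean zero given the history before that call, and this history determines $z_{s-1}$. We have $e_0=0$ and $e_t=e_{t-\ell_t}+\zeta_t$. Passing from $t$ to $t-\ell_t$ clears the lowest nonzero binary digit of $t$. Hence $\zeta_s$ occurs in $e_t$ exactly when $t\in I_s=[s,s+\ell_s)\cap[S]$. For such $t$ we have $a_t\le2a_s$. Consequently,
\begin{align*}
\EE{\cal N}&=\EE\sum_{s=1}^S\sum_{t\in I_s}a_t\langle\zeta_s,z_{s-1}-z_t\rangle
\le\EE\sum_{s=1}^S2a_s\ell_s\|\zeta_s\|\sum_{i\in I_s}\|d_i\|\\
&\le\EE\sum_{s=1}^S\Big(\frac1{16\ell_s}\sum_{i\in I_s}\|d_i\|^2+16\ell_s^4a_s^2\|\zeta_s\|^2\Big),
\end{align*}
where the last step is Young's inequality.

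Put $J_s=(s-\ell_s,s]\cap[S]$. For $i\in J_s$ we have $s\le i+\ell_s-1\le i\ell_s$, so $a_s\le\ell_sa_i$. By \eqref{eq:mean} and the triangle inequality for $\rho$,
\[
a_s^2\,\EE\|\zeta_s\|^2\le\frac{2a_s^2}{\ell_s^8}\EE\rho^2(x_s,x_{s-\ell_s})\le\frac2{\ell_s^5}\sum_{i\in J_s}a_i^2\,\EE\rho^2(x_i,x_{i-1}).
\]
For each power of two $\ell$, the sets $I_s$ with $\ell_s=\ell$ are pairwise disjoint, and so are the sets $J_s$. The sum of $1/\ell$ over all powers of two is $2$. Thus
\begin{equation}\label{eq:noise}
\EE{\cal N}\le\frac18\EE P_1+64\sum_{i=1}^Sa_i^2\,\EE\rho^2(x_i,x_{i-1}).
\end{equation}

\emph{Step 3: absorbing the noise.} The term $i=1$ vanishes because $x_1=x_0$. For $i\ge2$ we have $a_i^2\le4\gamma A_{i-1}$ and $y_{i-1}-x_{i-1}=\frac2id_{i-1}$. By \eqref{eq:rho},
\begin{align*}
a_i^2\rho^2(x_i,x_{i-1})&\le2a_i^2\rho^2(y_{i-1},x_i)+2a_i^2\rho^2(y_{i-1},x_{i-1})\\
&\le16\gamma L\,A_{i-1}D(y_{i-1},x_i)+8\gamma^2L^2\|d_{i-1}\|^2 .
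\end{align*}
Since $\gamma L=2^{-10}$, inequality \eqref{eq:noise} gives $\EE{\cal N}\le(\frac18+2^{-11})\EE P_1+\EE P_2$. \qed
\end{proof}

To state the main theorem, define
\begin{gather*}
Y_k=f(y^k)-f^*,\qquad W_k=f(w^k)-f^*,\qquad Z_k=\lambda\tau^2\|z^k-x^*\|^2,\\
H_k=\frac1{2Lm}\sum_{j=1}^m\|h_j^k-\nabla f_j(w^k)\|^2,\qquad \Psi_k=Y_k+Z_k+\chi W_k+\frac\theta pH_k,
\end{gather*}
and let $\Delta_0=f(x^0)-f^*+H_0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold and let $\delta<1/2$. For every adversary and every $K\ge0$, \algname{UBR-Katyusha} satisfies
\[
\EE\Psi_K\le(1-\alpha)^K\Psi_0,\qquad \EE f(\widehat x^K)-f^*\le3(1-\alpha)^K\Delta_0 .
\]
For $0<\varepsilon\le\frac12$ and $K=\lceil\alpha^{-1}\ln(3/\varepsilon)\rceil$, we have $\EE f(\widehat x^K)-f^*\le\varepsilon\Delta_0$. The expected number of rounds, and hence of oracle calls per worker, is then
\begin{equation}\label{eq:main}
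\cO\left(C_\delta\left(\frac{m+\sqrt{m\kappa}}{n}+\sqrt\kappa+\log m\right)\log\frac1\varepsilon\right).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: progress of the iterates.} Fix $k$ and let
\[
u=\tau x^*+\theta w^k+(1-\tau-\theta)y^k,\qquad \xi=g^k-\nabla f(x^k).
\]
Write $D_x=D(u,x^k)$, $D_w=D(w^k,u)$ and $D_y=D(y^k,u)$. The points $u$ and $x^k$ are determined before the first round of iteration $k$, and
\[
x^k-u=\tau(\tilde z^k-x^*),\qquad v^k-u=\tau(z^{k+1}-x^*).
\]
We apply Lemma~\ref{lem:slide} conditionally on the history up to the computation of $g^k$, with $F=f+\langle\xi,\cdot\rangle$. By \eqref{eq:mean}, $\EE_k\langle\xi,u-x^k\rangle=0$. Moreover,
$\langle\xi,y^{k+1}-x^k\rangle+\frac\lambda2\|y^{k+1}-x^k\|^2\ge-\frac1{2\lambda}\|\xi\|^2$. Hence
\begin{equation}\label{eq:step}
\EE_k[Y_{k+1}+Z_{k+1}]\le f(u)-f^*+\lambda\tau^2\|\tilde z^k-x^*\|^2-\frac{D_x}Q+\frac{\EE_k\|\xi\|^2}{2\lambda}.
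\end{equation}
We bound the terms on the right. Expanding $f(x^*)$, $f(w^k)$ and $f(y^k)$ around $u$, where the linear terms cancel, and dropping $\tau D(x^*,u)\ge0$ gives
\[
f(u)-f^*\le(1-\tau-\theta)Y_k+\theta W_k-\theta D_w-\tfrac14D_y .
\]
By convexity of the squared norm, strong convexity of $f$, and $\alpha\le\mu/(8\lambda\tau)$,
\[
\lambda\tau^2\|\tilde z^k-x^*\|^2\le(1-\alpha)Z_k+\frac{2\alpha\lambda\tau^2}\mu Y_k\le(1-\alpha)Z_k+\frac\tau4Y_k .
\]
For the variance we use \eqref{eq:mean}, insert $\nabla f_j(u)$ and $\nabla f_j(w^k)$, and apply \eqref{eq:rho}:
\[
\frac{\EE_k\|\xi\|^2}{2\lambda}\le\frac1{\lambda bm}\sum_{j=1}^m\|\nabla f_j(x^k)-h_j^k\|^2\le\frac{6L}{\lambda b}(D_x+D_w+H_k).
\]
Here $\frac{6L}{\lambda b}=\frac{24}{1024}\theta\le\frac\theta4\le\frac1Q$. Substituting into \eqref{eq:step} yields
\begin{equation}\label{eq:YZ}
\begin{split}
\EE_k[Y_{k+1}+Z_{k+1}]\le{}&\Big(1-\frac{3\tau}4-\theta\Big)Y_k+(1-\alpha)Z_k+\theta W_k\\
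&+\frac\theta4H_k-\frac{3\theta}4D_w-\frac14D_y .
\end{split}
\end{equation}

\emph{Step 2: the table.} Conditionally on a refresh, \eqref{eq:sum} in the space $(\R^d)^m$ bounds the expectation of $H_{k+1}$ by
\[
\frac16\cdot\frac1{2Lm}\sum_{j=1}^m\|\nabla f_j(y^k)-h_j^k\|^2\le\frac12(D_y+D_w+H_k),
\]
where we again inserted $\nabla f_j(u)$ and $\nabla f_j(w^k)$. Therefore
\begin{equation}\label{eq:HW}
\EE_kH_{k+1}\le\Big(1-\frac p2\Big)H_k+\frac p2(D_w+D_y),\quad \EE_kW_{k+1}=(1-p)W_k+pY_k .
\end{equation}

\emph{Step 3: contraction.} We add the two relations in \eqref{eq:HW}, with weights $\theta/p$ and $\chi$, to \eqref{eq:YZ}. The coefficients of $D_w$ and $D_y$ become $-\frac\theta4$ and $\frac\theta2-\frac14$, and both are negative. Since $p\chi=\theta+\tau/2$,
\[
\EE_k\Psi_{k+1}\le\Big(1-\frac\tau4\Big)Y_k+(1-\alpha)Z_k+\Big(1-\frac\tau{2\chi}\Big)\chi W_k+\Big(1-\frac p4\Big)\frac\theta pH_k .
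\]
The right side is at most $(1-\alpha)\Psi_k$, which proves the first claim. Next, $\theta/p\le\chi$ and $\lambda\tau^2\le(1+\chi)\mu$, so $Z_0\le2(1+\chi)Y_0$ and $\Psi_0\le3(1+\chi)\Delta_0$. Convexity gives $f(\widehat x^K)-f^*\le\Psi_K/(1+\chi)$, and the second claim follows.

\emph{Step 4: the number of rounds.} Since $S^8=\cO(\bar n)$, we have $b=\cO(\bar nS)$. By \eqref{eq:cost}, up to a factor $\cO(C_\delta)$, the three parts of an iteration have the following costs.
\begin{itemize}
\item Computing $g^k$ takes $b/n+\log_2 2b=\cO(S)$ rounds.
\item $\Slide$ takes $\sum_{t\le S}(\ell_t^8/n+\log_22\ell_t)=\cO(S)$ rounds. Indeed, $\ell_t^8\le S^8=\cO(n)$ and $\sum_{t\le S}\log_2\ell_t=\sum_{i\ge1}\lfloor S/2^i\rfloor\le S$.
\item The refresh takes $p(m/n+\log_22m)\le p(2m/\bar n+S)=\cO(S)$ rounds in expectation.
\end{itemize}
The total is $\cO(C_\delta\frac S\alpha\log\frac1\varepsilon)$. The definitions of $\alpha$, $\chi$ and $\tau$ give
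\[
\frac1\alpha=\cO\Big(\frac1p+\frac{1+\theta/p}\tau+\frac{\lambda\tau}\mu\Big)=\cO\Big(\frac1p+\sqrt{\Big(1+\frac\theta p\Big)\frac\lambda\mu}\Big).
\]
From $S^2/2\le Q\le S^2$ and $b\ge\bar nS$ we get
\[
\frac1p\le1+\frac m{\bar nS},\qquad \frac\theta p\le1+\frac m{\bar n^2},\qquad \frac\lambda\mu\le\frac{2048\kappa}{S^2}.
\]
Thus $S/\alpha=\cO(S+\sqrt\kappa+(m+\sqrt{m\kappa})/\bar n)$. Together with $1/\bar n\le1/n+1/m$ and $S\le2+\log_2m$, this gives \eqref{eq:main}. \qed
\end{proof}

If $m\ge n\log n$, then $\log m=\cO(m/n)$, and \eqref{eq:main} is the attack-free bound \eqref{eq:benchmark} times $C_\delta$. The same holds if $\kappa\ge\log^2m$. With $h^0=0$, no initialization is needed, and the norms $\|\nabla f_j(x^0)\|$ enter the complexity only inside the logarithm, through $\Delta_0$. Alternatively, $m$ rounds with one query each give $H_0=0$. They cost as many oracle calls as the initialization of \algname{BR-LSVRG}.

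The next theorem shows that some dependence of this kind is necessary. It covers arbitrary protocols in which only the workers have an oracle. Workers may have identities, memory and individual instructions. The adversary controls a worker completely during the rounds in which that worker is Byzantine.

\begin{theorem}\label{thm:lower}
Let $B=\lfloor\delta n\rfloor\ge1$ and $\Lambda=\ln(en/B)$. Consider a protocol that makes at most $nT$ oracle calls in total, in expectation, when there is no attack. Suppose that one of the following guarantees holds for all problems with $d=L=\mu=1$, all $x^0$, and all adversaries that may change the Byzantine set between rounds.
\begin{enumerate}
\item[(i)] If $\EE f(\widehat x)-f^*\le\varepsilon\Delta_0$, where $\Delta_0$ is defined with $h^0=0$, then
$T\ge\frac m{2n}\min\{B,\frac1\Lambda\ln\frac1{8m\varepsilon}\}$.
\item[(ii)] If $\EE f(\widehat x)-f^*\le\frac14(f(x^0)-f^*)$, then $T\ge\frac{mB}{2n}$.
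\item[(iii)] If the output equals $\nabla f(x^0)$ with probability at least $1-\beta$, where $0<\beta\le\frac14$, then $T\ge\frac m{2n}\min\{B,\frac1\Lambda\ln\frac1{4\beta}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $r=2nT/m$. We may assume that $r\le B$, since otherwise all three bounds hold. Let $f_i(x)=\frac12(x-c_i)^2$. In problem ${\cal P}_0$ all $c_i$ are zero. In problem ${\cal P}_j$ we have $c_j=m$ and all other $c_i$ are zero, so $x^*=1$.

Let $N_j$ be the number of calls to $\nabla f_j$ in the attack-free run on ${\cal P}_0$. Choose $j$ with $\EE N_j\le nT/m$. Then $N_j\le r$ with probability at least $1/2$. On ${\cal P}_j$, let the adversary choose a fresh uniformly random set of $B$ workers in each round, and let these workers follow the protocol with the oracle of ${\cal P}_0$.

Fix all random choices of the protocol. Suppose that $k_t$ workers call $\nabla f_j$ in round $t$ of the run on ${\cal P}_0$. If, for every $t$, all of them are Byzantine in round $t$, then the two runs coincide. When $N_j\le r$, this happens with probability
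\[
\prod_t\binom B{k_t}\Big/\binom n{k_t}\ge\prod_t\Big(\frac B{en}\Big)^{k_t}\ge e^{-\Lambda r}.
\]
Hence a set of outputs with probability at least $3/4$ on ${\cal P}_0$ has probability at least $\frac14e^{-\Lambda r}$ on ${\cal P}_j$.

(i) Take $x^0=0$. On ${\cal P}_0$ we have $\Delta_0=0$, so $\widehat x=0$ almost surely. On ${\cal P}_j$ we have $f(0)-f^*=\frac12$ and $\Delta_0=\frac{m+1}2\le m$. Thus $\varepsilon m\ge\frac18e^{-\Lambda r}$.

(ii) Take $x^0=1$. On ${\cal P}_0$, the event $\widehat x\ne1$ has probability at least $3/4$. On ${\cal P}_j$ it must have probability zero, because $x^0=x^*$. So $r\le B$ is impossible.

(iii) Take $x^0=0$. The output $0$ is correct on ${\cal P}_0$ and wrong on ${\cal P}_j$, so $\beta\ge\frac14e^{-\Lambda r}$. \qed
\end{proof}

Suppose that $B=\Omega(n)$. By (i), the term $\frac mn\log\frac1\varepsilon$ in \eqref{eq:main} is optimal for $e^{-n}\le\varepsilon\le(8m)^{-2}$, even when $\kappa=1$. By (ii), a guarantee in terms of $f(x^0)-f^*$ alone requires $\Omega(m)$ calls per worker. By (iii), decoding the gradient with failure probability $\beta$ requires redundancy of order $\min\{n,\log\frac1\beta\}$. This is why Algorithm~\ref{alg:main} is designed to tolerate undetected errors.

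The terms involving $\kappa$ agree with known lower bounds for the attack-free problem, each in its own oracle model. For $\kappa>161m$, small $\varepsilon$ and a suitable high-dimensional domain, every randomized method needs $\Omega(\sqrt{m\kappa}\log(\varepsilon^{-1}\sqrt{m/\kappa}))$ calls in total to reduce the functional gap by a factor $\varepsilon$ \cite[Theorem~8]{ws}. For smaller $\kappa$, we have $\sqrt{m\kappa}=\cO(m)$. If all $f_j$ equal Nesterov's worst-case quadratic \cite[Section~2.1.4]{nesterov}, methods that move in the span of past gradients need $\Omega((\sqrt\kappa-1)\log\frac1\varepsilon)$ rounds to reduce $\|x-x^*\|^2$ by a factor $\varepsilon$, for any $n$.

Table~\ref{tab} compares the upper bounds. To include the strongest baselines, it also lists two direct combinations of known tools. In one, \algname{Katyusha} receives exact gradients from \algname{DRACO}. In the other, it receives them from fresh random voting groups, in the spirit of \algname{DETOX}. A union bound over all $M$ votes of the run then requires groups of size $r\asymp\log(M/\varepsilon)$. For constant $\delta>0$, the first combination has no speedup, and the second loses the factor $r$. Both require the server to assign work to individual workers.

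\begin{table}[t]
\centering
\caption{Oracle calls per worker, divided by $\log\frac1\varepsilon$, for $\delta$ bounded away from $1/2$. Accuracy is relative to the initial error measure of each method.}\label{tab}
\begin{tabular}{ll}
\toprule
Method & Complexity\\
\midrule
\algname{BR-LSVRG} \cite{fg} & $m+\kappa+c\delta\kappa^2+\kappa\sqrt{c\delta m}$\\
\algname{Byz-VR-MARINA} \cite{marina}, batchsize $b$ & $m+b\kappa+\kappa\sqrt{m/n}+\kappa m\sqrt{c\delta/b}$\\
Accelerated full gradients \cite{gaucher} & $m\sqrt\kappa$\\
\algname{Katyusha} with \algname{DRACO} & $(\delta+1/n)(m+\sqrt{m\kappa})+\sqrt\kappa$\\
\algname{Katyusha} with voting groups\quad{} & $r(m+\sqrt{m\kappa})/n+\sqrt\kappa$\\
Theorem~\ref{thm:main}, $m\ge n\log n$ & $(m+\sqrt{m\kappa})/n+\sqrt\kappa$\\
\midrule
No attack \cite{katyusha} & $(m+\sqrt{m\kappa})/n+\sqrt\kappa$\\
\bottomrule
\end{tabular}
\end{table}

The improvement does not require more rounds. For any $s\in[m]$, split $[m]$ into $m'=\lceil m/s\rceil$ blocks $I$ of size at most $s$. The functions $\frac{m'}m\sum_{j\in I}f_j$ are convex and $2L$-smooth, and their average is $f$. Applied to them, Theorem~\ref{thm:main} gives \eqref{eq:main} rounds with $m'$ in place of $m$, at most $2s$ oracle calls per worker in each round, and a table of $m'$ vectors. This number of rounds is always $\cO(C_\delta(\kappa+m/s)\log\frac1\varepsilon)$. Up to $C_\delta$, this is the iteration bound of \algname{BR-LSVRG} with batchsize $s$, now with no lower limit on $s$.

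\section{Discussion}

On finite sums with shared data, a few adaptive rounds remove the bias of robust aggregation completely. For $m\ge n\log n$, a fixed minority of omniscient, anonymous and changing attackers then costs only a constant factor over accelerated variance reduction on reliable workers.

Our result concerns a new protocol, and it does not sharpen the analysis of \algname{BR-LSVRG} with an arbitrary aggregator. The protocol needs an upper bound $\delta<1/2$ on the Byzantine fraction, a gradient table on the server, and identical answers from regular workers to identical queries. We count oracle calls and rounds, but not the server's arithmetic or the broadcast of index lists. The numerical constants are large, and we report no experiments. We do not know the optimal dependence on $1-2\delta$, or whether the term $\log m$ can be removed when $m<n\log n$ and $\kappa<\log^2m$.

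\appendix
\section{Construction of the Unbiased Robust Aggregator}\label{app:sum}

The basic step, Algorithm~\ref{alg:reduce}, replaces a list of tasks by a known vector and a shorter list, and it preserves the total in expectation. A short poll settles most tasks. Some false answers go unnoticed, and a random sample of residuals cancels their effect on the mean. These false answers could be arbitrarily large. One exact test, made on a random task among the largest claims, is enough to control them.

\begin{algorithm}[h]
\caption{$\Reduce(v_1,\dots,v_N;\omega)$, for $N\ge4/\nu$ and $0<\omega\le1$}\label{alg:reduce}
\begin{algorithmic}[1]
\STATE $M=\lfloor\nu N/4\rfloor$, \ $q=\nu^2\omega/320$, \ $R=\lceil8N\ln(1/q)/(\nu^2n)\rceil$, \ $r=nR/N$
\STATE \textbf{Poll.} Broadcast the $N$ queries for $R$ rounds. An answer is \emph{popular} for task $i$ if it arrives with label $i$ at least $r/2$ times. Let $C$ be the set of tasks with two or more popular answers.
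\STATE For $i\notin C$, let the \emph{claim} $u_i$ be the image of the popular answer under the task's affine map, or $0$ if there is no popular answer.
\STATE Let $T$ consist of $M$ tasks outside $C$ with the largest $\|u_i\|$, and let $U=[N]\setminus(C\cup T)$.
\STATE \textbf{Test.} Draw $I\in T$ uniformly and compute $v_I$ exactly, in one round. If $v_I=u_I$, set $\bar u_i=u_i$ for all $i\in U$. Otherwise set $\bar u_i=0$ for all $i\in U$.
\STATE \textbf{Sample.} Draw $i_1,\dots,i_M\in U$ uniformly and independently.
\STATE \textbf{Return:} the vector $s=\sum_{i\in U}\bar u_i$, and the list formed by the tasks $v_i$ for $i\in C\cup T$ and the tasks $\frac{|U|}M(v_{i_l}-\bar u_{i_l})$ for $l\in[M]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reduce}
Let $\Sigma=\sum_iv_i$ and $V=\sum_i\|v_i\|^2$. Let $N'$, $\Sigma'$ and $V'$ be the length, the sum and the sum of squared norms of the returned list. For every adversary, $\Reduce$ is well defined, $N'\le(1-\nu/2)N$, and
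\[
\EE[s+\Sigma']=\Sigma,\qquad \EE\|s+\Sigma'-\Sigma\|^2\le\omega V,\qquad \EE V'\le(1+\omega)V .
\]
\end{lemma}
\begin{proof}
By treating surplus regular workers as Byzantine, we may assume that each round has exactly $G=\lceil(1-\delta)n\rceil$ regular workers. Since $N\ge4/\nu$, we have $M\ge1$ and $M\ge\nu N/8$.

\emph{Length.} Every task in $C$ has a false popular answer, which takes at least $r/2$ Byzantine messages. There are at most $\delta nR=\delta rN$ such messages, so $|C|\le2\delta N$. At least $\nu N\ge4M$ tasks lie outside $C$. Hence $T$ exists, $U$ is nonempty, and $N'\le2\delta N+2M\le(1-\nu/2)N$.

\emph{The poll.} Let $E$ be the set of tasks drawn fewer than $r/2$ times by regular workers. If $i\notin C\cup E$, then the correct answer is the only popular one, so $u_i=v_i$. The number of regular draws of a given task is binomial, with mean $GR/N\in[(1-\delta)r,r]$. This mean exceeds $r/2$ by at least $\nu r/2$. The Chernoff bound gives
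\begin{equation}\label{eq:chernoff}
\Pr(i\in E)\le\exp\Big(-\frac{(\nu r/2)^2}{2r}\Big)=e^{-\nu^2r/8}\le q .
\end{equation}

\emph{The test.} Let $\Gamma=\sum_{i\in U}\|v_i-\bar u_i\|^2$, and condition on the outcome of the poll. The test can fail only if $I\in E$, which has probability at most $|E|/M$. If it fails, then $\Gamma\le V$. If it passes, then $\|u_i\|\le\|u_I\|=\|v_I\|$ for all $i\in U$, so
\[
\Gamma=\sum_{i\in U\cap E}\|v_i-u_i\|^2\le2\sum_{i\in E}\|v_i\|^2+2|E|\,\|v_I\|^2 .
\]
Whatever the set $T$ is, the conditional expectation of $\|v_I\|^2$ is at most $V/M$. Adding the two cases gives
\[
\EE[\Gamma\mid\text{poll}]\le\frac{3|E|\,V}M+2\sum_{i\in E}\|v_i\|^2 .
\]
The values $v_i$ are fixed before the poll. Thus \eqref{eq:chernoff} yields $\EE\Gamma\le(3N/M+2)qV$, and
\begin{equation}\label{eq:residual}
\frac NM\,\EE\Gamma\le5q\Big(\frac NM\Big)^2V\le\frac{320q}{\nu^2}V=\omega V .
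\end{equation}

\emph{The sample.} Condition on the poll and the test. The $M$ sampled values are independent. Their sum has mean $\sum_{i\in U}(v_i-\bar u_i)$, so $s+\Sigma'$ has mean $\Sigma$. The sum of their second moments is $|U|\Gamma/M\le N\Gamma/M$. This quantity bounds both the conditional variance of $s+\Sigma'$ and the conditional mean of $V'-V$. The claims follow from \eqref{eq:residual}. \qed
\end{proof}

The protocol $\Sum$ applies $\Reduce$ repeatedly, with $\omega_t=\frac1{7t(t+1)}$ in stage $t=1,2,\dots$, as long as the list has at least $4/\nu$ tasks. It then evaluates the remaining tasks exactly, one per round. It outputs their sum plus the vectors $s$ returned by all stages.

\begin{theorem}\label{thm:sum}
For every $\delta<1/2$, the protocol $\Sum$ satisfies Definition~\ref{def:sum}. On $N$ tasks it always stops within $\cO(C_\delta N/n+\nu^{-1}\log2N)$ rounds.
\end{theorem}
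\begin{proof}
By Lemma~\ref{lem:reduce}, stage $t$ starts with at most $(1-\nu/2)^{t-1}N$ tasks, so there are $\cO(\nu^{-1}\log2N)$ stages. Let $X_t$ be the sum of the vectors returned by the first $t$ stages plus the sum of the current list. Let $V_t$ be the sum of squared norms of that list. Keep both constant after the last stage. Then $X_0=\sum_iv_i$, and the final value of $X_t$ is the output $\widehat v$.

Applying Lemma~\ref{lem:reduce} conditionally on the history before each stage shows that $(X_t)$ is a martingale with
\[
\EE\|X_t-X_{t-1}\|^2\le\omega_t\EE V_{t-1},\qquad \EE V_t\le(1+\omega_t)\EE V_{t-1}.
\]
Hence $\EE\widehat v=X_0$. Martingale increments are orthogonal and $\sum_t\omega_t=\frac17$, so
\[
\EE\|\widehat v-X_0\|^2\le V_0\sum_t\omega_t\prod_{i<t}(1+\omega_i)=V_0\Big(\prod_t(1+\omega_t)-1\Big)\le(e^{1/7}-1)V_0\le\frac{V_0}6 .
\]
Stage $t$ takes at most
\[
2+\frac{8N}{\nu^2n}\Big(1-\frac\nu2\Big)^{t-1}\ln\frac{2240\,t(t+1)}{\nu^2}
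\]
rounds. The weights $\frac\nu2(1-\frac\nu2)^{t-1}$ form a probability distribution on $t$ with mean $2/\nu$. By concavity of the logarithm, the second terms sum to $\cO(\nu^{-3}\ln(2/\nu)N/n)$. The final exact evaluations take fewer than $4/\nu$ rounds. \qed
\end{proof}

\end{document}
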